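# One Half-Turn Suffices: A Short Proof of Sample Efficient Neural Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Huang, Kakade, Lee, Lei, Wang and Yang proved that reinforcement learning with a generative model is computationally and statistically efficient when a class of two-layer ReLU networks is policy complete or Bellman complete. Their proof rests on moment estimation and robust tensor decomposition. We give a short, self-contained proof under the same assumptions and with the same form of sample bound. The learner estimates gradients along a random half-turn from a point to its antipode. Every neuron switches exactly once on the way, so the weights are the jumps of the gradient up to sign, and the two endpoints determine the signs. Noise is handled by one variance computation. The same argument gives their theorems for deterministic transitions and for a positive optimality gap.

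## 1 Introduction

Reinforcement learning (RL) in large state spaces usually represents the Q function by a neural network, while much of its theory concerns linear models. Huang et al. [HHK+21] gave one of the first guarantees for a neural class that does not pass through linearization. Their main theorem concerns two-layer ReLU networks of width $k$ on $d$-dimensional features. Under a completeness assumption, an agent with a simulator can find an $\epsilon$-optimal policy from $\epsilon^{-2}d$ samples per level, times a polynomial in the other parameters.

The dynamic programming in their proof is short. The difficulty is to recover a network uniformly from noisy values, which they do from independent Gaussian inputs by following [ZSJ+17]. This takes concentration bounds for moment tensors of order up to four, a subspace iteration, the robust tensor factorization of [KCL15], and stability bounds for two linear systems. Exact recovery further needs local strong convexity of the empirical loss. A simulator, however, lets the agent choose its inputs, which suggests a question:

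> *How much of this machinery remains necessary once the queries are chosen to suit the network?*

We show that none of it does. A ReLU network is linear away from $k$ hyperplanes, so finite differences give unbiased estimates of its gradient there. Across a hyperplane, the gradient jumps by a weight vector, up to sign. This observation is the basis of noiseless model extraction [MSDH19]. We use it on a path with antipodal endpoints, where the signs can be read from two identities that are stable under noise.

### 1.1 Summary of our results

Table 1 compares the bounds. Here $\kappa$ bounds the condition number of the weights, $B_W$ and $B_\phi$ bound the weights and features, $H$ is the horizon, and $t$ is the failure probability. Throughout,

$$K:=k^{21}\kappa^{8}B_W^2B_\phi^4\log(2H/t).$$

**Table 1.** Samples per level. "poly" is an unspecified polynomial in $\kappa,k,B_W,B_\phi,H,\log(d/t)$.

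| | Deterministic | Policy complete | Bellman complete | Gap $\rho$ |
|---|---|---|---|---|
| [HHK+21] | $d\,\lambda^{O(1)}\,\mathrm{poly}$ | $\epsilon^{-2}d\,\mathrm{poly}$ | $\epsilon^{-2}d\,\mathrm{poly}$ | $\rho^{-2}d\,\mathrm{poly}$ |
| This paper | $O(dk^2\kappa\log(2H/t))$ | $O(\epsilon^{-2}dH^4K)$ | $O(\epsilon^{-2}dH^6K)$ | $O(\rho^{-2}dH^2K)$ |

Several points explain the comparison.

- The columns are Theorems 3.4, 3.5, 3.6 and 3.8 of [HHK+21]. The middle two form the main theorem.
- The simulator model, function class and backward induction are theirs. We replace the recovery subroutine, including its choice of query points. Their auxiliary results on recovery from independent Gaussian inputs are neither used nor reproved.
- We do not need their condition $d\gtrsim\log(B_WB_\phi/\epsilon)$. The deterministic bound also loses the parameter $\lambda$ of Definition 3.1, which can be exponential in $k$.
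- Recovery from $n$ samples takes $\tilde O(nd)$ time, against their $\tilde O(nkd)$.

### 1.2 Related Work

**Recovery from random inputs.** Besides [ZSJ+17], the works [BJW19, GKLW19, ATV21] learn two-layer ReLU networks from random inputs under nondegeneracy assumptions. They offer other routes to the recovery step, but these also rely on higher moments and spectral decompositions.

**Recovery from exact queries.** The closest earlier work is that of Milli, Schmidt, Dragan and Hardt [MSDH19], and the idea of reading weights from gradient jumps along a random line is theirs. They locate the jumps by binary search. They then find the signs from a $2k\times2k$ system, using further query points obtained by linear programming. Chen, Klivans and Meka [CKM21] use a grid on a random line and learn arbitrary two-layer networks in Gaussian $L^2$. Daniely and Granot [DG23] read each outer sign from the convexity or concavity of a kink, and the first identity in (1) below is a form of their test.

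These three papers assume exact answers. The RL theorem requires noisy answers, uniform error at rate $\epsilon^{-2}$, and an output inside the class. Our contribution is a short argument that meets these requirements. To boost its confidence we use the metric median of Nemirovsky and Yudin [NY83]; see also [HS16].

**Polynomial families.** The results of [HHK+21] on polynomial Q functions are separate, and we do not revisit them. A short proof that generic evaluations identify a fixed member of such a family is in [GGU25].

## 2 Preliminaries

We consider an episodic MDP with states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernel $\mathbb P$ and rewards $r_h(s,a)$. A policy $\pi=(\pi_1,\dots,\pi_H)$ has value functions $V^\pi_h,Q^\pi_h$, and the optimal ones are $V_h^*,Q_h^*$. All of them vanish at level $H+1$. Note that $Q_h^\pi$ depends only on $\pi_{h+1},\dots,\pi_H$. The Bellman operator is

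$$\mathcal T_hQ(s,a)=r_h(s,a)+\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}\max_{a'}Q(s',a').$$

It is nonexpansive in the supremum norm, and $Q_h^*=\mathcal T_hQ_{h+1}^*$. We call $\pi$ *$\epsilon$-optimal* if $V_1^*-V_1^\pi\le\epsilon$ at every state.

In the simulator model, one sample is a trajectory started at a level and state-action pair of the agent's choice.

### 2.1 Function approximation

The agent knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and a class $\mathcal F$ of candidate Q functions.

**Assumption 2.1 (Realizability).** Each $Q_h^*$, $h\in[H]$, belongs to $\mathcal F$.

**Assumption 2.2 (Features).** We have $\|\phi\|\le B_\phi$ everywhere, and the image of $\phi$ contains the ball $\{\|x\|\le\delta_\phi\}$ for some $\delta_\phi\ge d$.

The radius assumed in [HHK+21] is $d\cdot\mathrm{polylog}(d)$. As in that paper, the agent can find a preimage under $\phi$ and can maximize a candidate Q function over actions. Running times count arithmetic operations outside these two primitives and the simulator.

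**Notation.** The norm $\|\cdot\|$ is Euclidean and $e_1,\dots,e_d$ is the standard basis. A matrix $W\in\mathbb R^{k\times d}$, $k\le d$, has rows $w_i^\top$ and singular values $s_1(W)\ge\dots\ge s_k(W)$. We put $\sigma(z)=\max(z,0)$ and $\operatorname{sign}(0)=1$. The symbol $\lesssim$ hides an absolute constant.

## 3 Neural Network Function Approximation

We work with the class of [HHK+21, Definition 3.1].

**Definition 3.1 (Network class).** For $v\in\{\pm1\}^k$ and $W\in\mathbb R^{k\times d}$, let $f_{v,W}(x)=\sum_{i=1}^kv_i\sigma(w_i^\top x)$. The pair $(v,W)$, and its network, are *admissible* if $s_k(W)>0$ and

$$\|W\|_F\le B_W,\qquad \frac{s_1(W)}{s_k(W)}\le\kappa,\qquad \prod_{i=1}^k\frac{s_i(W)}{s_k(W)}\le\lambda .$$

The class $\mathcal F$ consists of the functions $f\circ\phi$ with $f$ admissible.

**Definition 3.2 (Completeness).** The class is *policy complete* if it contains every $Q_h^\pi$, $h\in[H]$. It is *Bellman complete* if $\mathcal T_h\mathcal F\subseteq\mathcal F$ for every $h<H$.

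One algorithm covers all four settings. Its subroutine RECOVER, given in Appendix A.2, takes noisy values of an admissible network and returns an admissible network uniformly within $\eta$ of it on the features.

**Algorithm 1** (Backward induction with accuracy $\eta$). Put $\hat Q_{H+1}=0$. For $h=H,\dots,1$:

1. Run RECOVER with accuracy $\eta$ and failure probability $t/H$, obtaining $\hat f_h$. To answer its query $x$, start the simulator at level $h$ from some $(s,a)\in\phi^{-1}(x)$ and report one of the following labels:
   - *roll-out:* the total reward when $\pi_{h+1},\dots,\pi_H$ are followed afterwards;
   - *backup:* $r_h(s,a)+\max_{a'}\hat Q_{h+1}(s',a')$, where $s'$ is the next state.
2. Put $\hat Q_h=\hat f_h\circ\phi$, and let $\pi_h$ be greedy for $\hat Q_h$.

The theorems below are stated formally and proved in Appendix A.1.

### 3.1 Warmup: deterministic transitions

With deterministic transitions, roll-outs have no noise and the idea of RECOVER is easy to see. Draw independent standard Gaussian vectors $u,u'$ and follow the half-turn

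$$x(\theta)=-u\cos\theta+u'\sin\theta,\qquad 0\le\theta\le\pi,$$

from $-u$ to $u$. Each $w_i^\top x(\theta)$ is a sinusoid, so each neuron switches exactly once. It switches on if $z_i:=\operatorname{sign}(w_i^\top u)$ is positive and off otherwise. The gradient of $f=f_{v,W}$ therefore jumps by $J_i=z_iv_iw_i$. Moreover, each neuron is active at exactly one endpoint. Hence

$$u^\top J_i=v_i\,|w_i^\top u|,\qquad \nabla f(-u)+\nabla f(u)=\sum_i v_iw_i=\sum_i z_iJ_i. \tag{1}$$

The first identity gives $v_i$. The second gives $z$, because the jumps are linearly independent. Finally $w_i=z_iv_iJ_i$.

**Theorem 3.3 (Informal).** *With deterministic transitions, $\tilde O(dk^2\kappa)$ samples per level yield an optimal policy with high probability.*

### 3.2 Policy complete classes

With stochastic transitions, a roll-out is an unbiased estimate of $Q_h^\pi$, which policy completeness makes an admissible network. The grid on the half-turn and the finite difference step can both be chosen independently of $\eta$. Only the number of repetitions of each query grows as $\eta$ shrinks, and this gives the rate $\eta^{-2}$.

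**Theorem 3.4 (Informal).** *Under policy completeness, $O(\epsilon^{-2}dH^4K)$ samples per level yield an $\epsilon$-optimal policy with probability at least $1-t$.*

### 3.3 Bellman complete classes

A backup is an unbiased estimate of $\mathcal T_h\hat Q_{h+1}$. Bellman completeness applies to this function provided that $\hat Q_{h+1}$ itself meets the constraints of Definition 3.1. This point is left implicit in [HHK+21]. We enforce it by adjusting the singular values of the estimate.

**Theorem 3.5 (Informal).** *Under Bellman completeness, $O(\epsilon^{-2}dH^6K)$ samples per level yield an $\epsilon$-optimal policy with probability at least $1-t$.*

### 3.4 Realizable classes with a gap

Let $\rho$ be the infimum of the positive values of $V_h^*(s)-Q_h^*(s,a)$. If $\rho>0$, an estimate of $Q_h^*$ within $\rho/3$ has only optimal greedy actions.

**Theorem 3.6 (Informal).** *If $\rho>0$, then $O(\rho^{-2}dH^2K)$ samples per level yield an optimal policy with probability at least $1-t$.*

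## 4 Conclusions

The neural network theorems of [HHK+21] follow from piecewise linearity, the identities (1), and averaging. The argument depends on chosen queries and on the kink of the ReLU, so it does not address passive data or smooth activations. We have not optimized the powers of $k$ and $\kappa$, and it would be interesting to determine the best ones.

## A Proofs for Section 3

### A.1 Proofs of Theorems 3.3–3.6

**Theorem A.1 (Formal statement of Theorems 3.3–3.6).** *Let the class of Definition 3.1 satisfy Assumptions 2.1 and 2.2, and let $\epsilon>0$ and $t\in(0,1)$. In each case below, Algorithm 1 uses $n$ samples and $O(n(d+\log(2H/t)))$ time per level, and the conclusion holds with probability at least $1-t$.*

1. *With deterministic transitions and roll-out labels, $n\lesssim dk^2\kappa\log(2H/t)$ and $\pi$ is optimal.*
2. *With policy completeness, roll-out labels and $\eta=\epsilon/(2H)$, $n\lesssim\epsilon^{-2}dH^4K$ and $\pi$ is $\epsilon$-optimal.*
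3. *With Bellman completeness, backup labels and $\eta=\epsilon/(2H^2)$, $n\lesssim\epsilon^{-2}dH^6K$ and $\pi$ is $\epsilon$-optimal.*
4. *With gap $\rho>0$, roll-out labels and $\eta=\rho/3$, $n\lesssim\rho^{-2}dH^2K$ and $\pi$ is optimal.*

*Proof.* Members of $\mathcal F$ are bounded in absolute value by $M=\sqrt kB_WB_\phi$. Realizability gives $|r_h|=|Q_h^*-\mathbb EV_{h+1}^*|\le2M$. Roll-outs, and backups of members of $\mathcal F$, are thus bounded by $3HM$.

We apply Theorem A.2 below with $\delta=\delta_\phi$ and $B=B_\phi$. In case 1 take $\vartheta=0$, which gives the stated count. Otherwise take $\vartheta=3HM$. We may assume $\eta\le2M$, since for larger $\eta$ any member of $\mathcal F$ is accurate enough and no samples are needed. As $B_\phi\ge\delta_\phi$, the second term in (3) then dominates, and $\delta_\phi\ge d$ gives $n\lesssim\eta^{-2}dH^2K$.

We check below that if the calls at levels above $h$ succeed, then the mean label at level $h$ lies in $\mathcal F$. The call at level $h$ then fails with conditional probability at most $t/H$, so all calls succeed with probability at least $1-t$.

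Put $D_h=\|V_h^*-V_h^\pi\|_\infty$, so that $\|Q_h^*-Q_h^\pi\|_\infty\le D_{h+1}$. Since $\pi_h$ is greedy, every function $Q$ satisfies

$$\sup_aQ(s,a)-Q(s,\pi_h(s))\le2\|\hat Q_h-Q\|_\infty. \tag{2}$$

*Cases 1 and 4.* Suppose $D_{h+1}=0$. The mean label is then $Q_h^\pi=Q_h^*\in\mathcal F$. By (2), the loss $V_h^*(s)-Q_h^*(s,\pi_h(s))$ is zero in case 1. In case 4 it is less than $\rho$, hence also zero. So $D_h=0$.

*Case 2.* The mean label is $Q_h^\pi\in\mathcal F$. By (2),

$$V_h^*(s)\le\sup_aQ_h^\pi(s,a)+D_{h+1}\le V_h^\pi(s)+2\eta+D_{h+1}.$$

Hence $D_1\le2H\eta=\epsilon$.

*Case 3.* The mean label is $\mathcal T_h\hat Q_{h+1}$. For $h=H$ this is $Q_H^*\in\mathcal F$. For $h<H$ it lies in $\mathcal F$ because $\hat Q_{h+1}$ does. Nonexpansiveness and induction give

$$\|\hat Q_h-Q_h^*\|_\infty\le\eta+\|\hat Q_{h+1}-Q_{h+1}^*\|_\infty\le(H-h+1)\eta.$$

Now (2) with $Q=Q_h^*$ gives $D_h\le2H\eta+D_{h+1}$. Hence $D_1\le2H^2\eta=\epsilon$. ∎

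### A.2 Neural network recovery

**Theorem A.2 (Recovery from noisy queries).** *Let $f=f_{v,W}$ be admissible. Suppose that each query $x$ with $\|x\|\le\delta$ returns an independent answer with mean $f(x)$ and variance at most $\vartheta^2$. For $B,\eta>0$ and $t\in(0,1)$, RECOVER makes*

$$n\lesssim dk^2\kappa\log(2/t)\left[1+k^{18}\kappa^7\Big(\frac{d\vartheta B}{\delta\eta}\Big)^2\right] \tag{3}$$

*nonadaptive queries and takes $O(n(d+\log(2/t)))$ time. With probability at least $1-t$, it returns an admissible $\hat f$ such that $|\hat f(x)-f(x)|\le\eta$ whenever $\|x\|\le B$, and such that $\hat f=f$ if $\vartheta=0$.*

RECOVER repeats the following procedure and takes a median. For an integer $m\ge1$ to be fixed at the end, set

$$N=\lceil24k^2\kappa\rceil,\qquad \tau=\frac1{16kN},\qquad \gamma=\frac{200\,d\vartheta\sqrt N}{\delta\tau\sqrt m},\qquad \Delta=\frac{12k\kappa\gamma}{\tau}.$$

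**Algorithm 2** (One half-turn).

1. Draw independent $u,u'\sim\mathcal N(0,I_d)$. Put $x_j=-u\cos(j\pi/N)+u'\sin(j\pi/N)$ for $0\le j\le N$. Put $L=(\|u\|^2+\|u'\|^2)^{1/2}$ and $c=\delta/(L+1)$.
2. For every $j$ and every $l\in[d]$, let $y^\pm_{jl}$ be the average of $m$ fresh answers at $c(x_j\pm\tau e_l)$. Let $\hat G_j\in\mathbb R^d$ have coordinates $(y^+_{jl}-y^-_{jl})/(2c\tau)$.
3. Let $\hat J_1,\dots,\hat J_k$ be the $k$ longest of the differences $\hat G_j-\hat G_{j-1}$.
4. Find $\zeta\in\mathbb R^k$ minimizing $\|\sum_i\zeta_i\hat J_i-\hat G_0-\hat G_N\|$.
5. Return $\hat v_i=\operatorname{sign}(u^\top\hat J_i)$ and $\hat w_i=\operatorname{sign}(\zeta_i)\,\hat v_i\hat J_i$ for $i\in[k]$.

The queries are allowed because $\|x_j\|\le L$. For the analysis, write

$$\mu=s_k(W),\qquad G_j=\sum_{i:\,w_i^\top x_j>0}v_iw_i,\qquad E_j=\hat G_j-G_j.$$

We have $\mu\le\|w_i\|\le\kappa\mu$, and $\|W^\top y\|\ge\mu\|y\|$ for all $y\in\mathbb R^k$. Say that neuron $i$ *switches at step $j$* if $(w_i^\top x_{j-1})(w_i^\top x_j)<0$.

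**Lemma A.3 (A good half-turn).** *With probability at least $3/4$, all of the following hold:*

- *(a) $|w_i^\top x_j|>\tau\|w_i\|$ for all $i,j$;*
- *(b) at most one neuron switches at each step;*
- *(c) $\|E_j\|\le\gamma$ and $|u^\top E_j|\le\gamma$ for all $j$.*

*Proof.* We exclude four events, each of probability at most $1/16$.

(a) Each $x_j$ is standard Gaussian, so each inequality fails with probability at most $\tau$. Since $x_0=-x_N$, the union bound gives $kN\tau=1/16$.

(b) Fix a step $j$. Let $p$ and $q$ be the values of $x(\theta)$ and $x'(\theta)$ at its midpoint, which are independent standard Gaussian vectors. The endpoints of the step are $p\cos\beta\pm q\sin\beta$, where $\beta=\pi/(2N)$ and $\tan\beta\le2/N$. So neuron $i$ can switch only if

$$|w_i^\top p|\le\tfrac2N|w_i^\top q|.$$

For $i\ne l$, the Gram determinant of $w_i,w_l$ is $\|w_i\|^2\min_\alpha\|w_l-\alpha w_i\|^2\ge\|w_i\|^2\mu^2$. The pair $(w_i^\top p,w_l^\top p)$ therefore has density at most $1/(2\pi\mu\|w_i\|)$. Conditioning on $q$ and then using Cauchy–Schwarz, both neurons switch with probability at most

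$$\frac{16}{N^2}\cdot\frac{\mathbb E\big[|w_i^\top q|\,|w_l^\top q|\big]}{2\pi\mu\|w_i\|}\le\frac{8\|w_l\|}{\pi N^2\mu}\le\frac{3\kappa}{N^2}.$$

Summing over $N$ steps and at most $k^2/2$ pairs gives at most $1/16$.

(c) By Markov's inequality, $L^2>32d$ has probability at most $1/16$. Fix $u,u'$ satisfying (a) and $L^2\le32d$, so that $c\ge\delta/(7\sqrt d)$. By (a), $f(x)=G_j^\top x$ on the closed ball of radius $c\tau$ around $cx_j$. The coordinates of $E_j$ are thus independent and centered, with variance at most

$$\frac{\vartheta^2}{2mc^2\tau^2}\le\frac{25d\vartheta^2}{m\delta^2\tau^2}=\frac{\gamma^2}{1600\,dN}.$$

Consequently

$$\mathbb E\sum_{j=0}^N\big(\|E_j\|^2+(u^\top E_j)^2\big)\le(N+1)(d+32d)\frac{\gamma^2}{1600\,dN}\le\frac{\gamma^2}{16}.$$

By Markov's inequality, the sum exceeds $\gamma^2$ with probability at most $1/16$. If $\gamma=0$, it vanishes almost surely. ∎

We compare two pairs, admissible or not, by the cheapest matching of their neurons:

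$$\operatorname{dist}\big((v,W),(v',W')\big)=\min_{\omega\in S_k}\sum_{i=1}^k\Big(\|w_i-w'_{\omega(i)}\|+\|v_iw_i-v'_{\omega(i)}w'_{\omega(i)}\|\Big).$$

Composing matchings gives the triangle inequality. Furthermore,

$$|f_{v,W}(x)-f_{v',W'}(x)|\le\operatorname{dist}\cdot\|x\|,\qquad |s_i(W)-s_i(W')|\le\operatorname{dist}. \tag{4}$$

Indeed, matched neurons with equal outer signs differ by at most $\|w-w'\|\|x\|$. With opposite signs they differ by at most $(\|w\|+\|w'\|)\|x\|\le(\|w-w'\|+\|w+w'\|)\|x\|$. The second bound is Weyl's inequality $|s_i(A)-s_i(A')|\le\|A-A'\|_F$, applied after permuting rows.

**Lemma A.4 (Decoding).** *Under (a)–(c), the output of Algorithm 2 is within distance $\Delta$ of $(v,W)$.*

*Proof.* By (a), the sinusoid $w_i^\top x(\theta)$ is nonzero at all grid points. Its zeros are $\pi$ apart, so neuron $i$ switches at exactly one step. By (b), these steps are distinct. Thus $k$ of the differences $G_j-G_{j-1}$ are the jumps $J_i=z_iv_iw_i$ of Section 3.1, and the others are zero. By (c), every difference is estimated within $2\gamma$.

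*Small weights: $\tau\mu\le2\gamma$.* Here signs do not matter. We have $\|w_i\|\le\kappa\mu$ and $\|\hat w_i\|\le\kappa\mu+2\gamma$, so any matching costs at most $2k(2\kappa\mu+2\gamma)\le\Delta$.

*Large weights: $\tau\mu>2\gamma$.* The jumps have length at least $\mu>4\gamma$, so Step 3 selects exactly their estimates. After relabeling, $\|\hat J_i-J_i\|\le2\gamma$. By (1), (a) at $x_N=u$, and (c),

$$v_i\,u^\top\hat J_i\ge|w_i^\top u|-2\gamma>\tau\mu-2\gamma>0.$$

Hence $\hat v=v$.

Let $\hat J$ be the matrix with columns $\hat J_i$. Up to column signs, it is within $2\gamma\sqrt k\le\mu/2$ of $W^\top$ in Frobenius norm. So $\|\hat Jy\|\ge\mu\|y\|/2$ for all $y$. By (1), the vector $\hat G_0+\hat G_N-\hat Jz$ has length at most $2\gamma+2k\gamma\le4k\gamma$. By Step 4, its orthogonal projection onto the column space of $\hat J$ is $\hat J(\zeta-z)$. Therefore

$$\|\zeta-z\|\le8k\gamma/\mu<4k\tau<1,$$

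and $\operatorname{sign}(\zeta_i)=z_i$ for all $i$. It follows that $\|\hat w_i-w_i\|\le2\gamma$, so the distance is at most $4k\gamma\le\Delta$. ∎

The last lemma is needed only for Bellman completeness.

**Lemma A.5 (Returning to the class).** *Given $\xi\ge0$ and a pair $(\tilde v,\tilde W)$ within distance $\xi$ of $(v,W)$, one singular value decomposition yields an admissible $\hat f$ with $|\hat f(x)-f(x)|\le4k\xi\|x\|$ for all $x$.*

*Proof.* Write $s_i=s_i(W)$ and $\tilde s_i=s_i(\tilde W)$. Form $W'$ by keeping the singular vectors of $\tilde W$ and replacing its singular values by

$$s_i'=\max(\tilde s_i-\xi,\ \tilde s_k+\xi).$$

By (4), $\tilde s_i-\xi\le s_i$ and $s_k'=\tilde s_k+\xi\ge s_k>0$. So $s_i'/s_k'\le s_i/s_k$ for every $i$, and $W'$ meets the constraints involving $\kappa$ and $\lambda$.

Also $|s_i'-\tilde s_i|\le\xi$, which gives $\|W'-\tilde W\|_F\le\sqrt k\,\xi$ and $\|W'\|_F\le B_W+2\sqrt k\,\xi$. Put $W''=\min(1,B_W/\|W'\|_F)\,W'$. Then $\hat f=f_{\tilde v,W''}$ is admissible and $\|W''-\tilde W\|_F\le3\sqrt k\,\xi$. Hence $|\hat f(x)-f_{\tilde v,\tilde W}(x)|\le3k\xi\|x\|$, and (4) finishes the proof. ∎

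*Proof of Theorem A.2.* RECOVER runs Algorithm 2 independently $R=\lceil8\ln(1/t)\rceil$ times. It selects an output that is within $2\Delta$ of more than half of the outputs, and applies Lemma A.5 to it with $\xi=3\Delta$. If no output qualifies, it returns any admissible network.

By Lemmas A.3 and A.4, each output is within $\Delta$ of $(v,W)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-2R(1/4)^2}\le t$. In that event each of these outputs qualifies. Since two majorities intersect, every qualifying output is within $3\Delta$ of $(v,W)$. The final error on $\|x\|\le B$ is therefore at most

$$12k\Delta B\lesssim k^9\kappa^{7/2}\,\frac{d\vartheta B}{\delta\sqrt m}.$$

Choose the least $m\ge1$ with $12k\Delta B\le\eta$. Then $n=2d(N+1)mR$ satisfies (3). If $\vartheta=0$, then $\Delta=0$ and $\hat f=f$.

Forming the queries and selecting the jumps takes $O(nd)$ time. Each least squares problem, each distance (a $k\times k$ assignment problem), and the singular value decomposition takes $O(dk^2)$ time. Together these cost $O(R^2dk^2)=O(nR)$. ∎
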